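# The Integrality Gap of the Spanning Star Forest LP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spanning star forest problem asks for a partition of a graph into stars with as many leaves as possible. Chen et al. [7] introduced a linear programming relaxation for it and observed that on the 4-cycle the optimum is only 3/4 of the LP value. We ask whether any graph is worse, and show that no unweighted graph is. Equivalently, the domination number and the fractional domination number of every $n$-vertex graph satisfy $4\gamma\le n+3\gamma_f$. The proof is a deterministic rounding algorithm. Among connected graphs with at least one edge, only the 4-cycle attains equality.

For node-weighted graphs we give a randomized rounding algorithm that obtains 0.7 times the LP value in expectation, improving the approximation factor 0.64 of [7]. The node-weighted gap therefore lies between 0.7 and 3/4.

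## 1 Introduction

A *star* consists of a *center* and any number of *leaves* joined to it. A *spanning star forest* of a graph is a set of disjoint stars in the graph that together contain every vertex. We want to maximize the number of leaves or, if the vertices have weights, their total weight. The possible sets of centers are exactly the dominating sets, so the unweighted optimum is $n-\gamma$, where $\gamma$ is the domination number.

Nguyen et al. [12], motivated by genomic sequence alignment, gave a 0.6-approximation algorithm for unweighted graphs. Chen et al. [7] used LP rounding to obtain 0.71 for unweighted graphs and 0.64 for node-weighted graphs. Athanassopoulos et al. [1] then reached $193/240\approx0.804$ in the unweighted case by local search. For node weights, 0.64 is the best published factor that we know of, and it is NP-hard to beat $13/14$ by a constant [6].

The relaxation used in [7] is the complement of fractional domination. On an unweighted graph its value is $n-\gamma_f$. Chen et al. remark that its integrality gap is at most $3/4$, because of the 4-cycle. Their analysis shows that the gap is at least 0.64; their factor 0.71 is measured against the LP of an auxiliary graph. The guarantee of [1] is measured against the integral optimum. We have not seen the value of the gap asked for elsewhere. Since $\gamma/\gamma_f$ can be of order $\log n$, it is not evident that the worst graph should have four vertices.

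### 1.1 Our Results and Techniques

We prove three results. First, on unweighted graphs the integrality gap is exactly $3/4$ (Theorem 1). This determines the strength of the LP; it does not improve the approximation factor of [1]. Second, the 4-cycle is the only connected unweighted graph on which the ratio equals $3/4$ (Theorem 3). Third, the node-weighted problem has a randomized 0.7-approximation algorithm, relative to the same LP (Theorem 4). We do not determine the node-weighted gap exactly.

Both rounding algorithms must use the fact that adjacency is symmetric. On a directed triangle, where each vertex dominates itself and its successor, the analogous LP has value $3/2$ and the optimum is 1. So an argument that treats the neighborhoods as arbitrary sets cannot pass $2/3$.

In the unweighted case, every vertex receives a budget that depends on its LP value, and the budgets pay for the centers. We first choose centers greedily until the undominated vertices induce paths and cycles. The order of these choices leaves each dominated vertex enough money for its remaining neighbors. We then dominate most of what is left two vertices at a time. Accounting for dominated vertices by their number of undominated neighbors comes from the weight method of Bujtás, as used by Bujtás and Klavžar [5]. Following a greedy phase by matching is familiar from set cover; see Duh and Fürer [10]. Berger and Holzman [3] recently found the sharp integrality gap of 3-set cover, for the minimization objective.

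In the node-weighted case, we start with the exponential rounding of [7], with its parameter fixed to 1. The remaining vertices then arrive in random order, and each neighborhood that is still empty takes its first arrival. Random orders of this kind are used to bound $\gamma$ in terms of the minimum degree; see Biró et al. [4], who refine a bound of Clark et al. [9]. We stop the process at a deadline, which protects vertices of high degree, and finish with Ore's partition into two dominating sets [13]. The last two steps complement each other. If the neighbors of $v$ are likely to be dominated early, then $v$ is seldom needed when it arrives. If not, they often share the cost of the last step with $v$. Random dominating sets with a *uniform* bound on the vertex probabilities are studied by Chuet et al. [8].

## 2 Preliminaries

Graphs are finite, simple and undirected. We write $N(v)$ for the set of neighbors of $v$, and put $N[v]=N(v)\cup\{v\}$ and $n=|V|$. A vertex $v$ *dominates* the vertices of $N[v]$. Node weights $w_v$ are nonnegative. For a vector $y$ and a set $S$, let $y(S)=\sum_{v\in S}y_v$.

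The LP of [7] has a variable $x_v$ indicating that $v$ is a leaf. In terms of $y_v=1-x_v$, it is

$$\max\ \sum_{v\in V}w_v(1-y_v)\qquad\text{s.t.}\qquad y(N[v])\ge1,\quad 0\le y_v\le1\qquad\forall\,v\in V.$$

The minimum of $y(V)$ over feasible solutions is the fractional domination number $\gamma_f$. The *integrality gap* of a class of instances is the infimum of the integral optimum divided by the LP optimum, over instances where the latter is positive.

Given a dominating set $D$, attach each other vertex to a neighbor in $D$. This gives a spanning star forest with leaf set $V\setminus D$. To obtain an $\alpha$ fraction of the value of $y$, it therefore suffices to find a dominating set with

$$w(D)\le\sum_{v\in V}w_v\,(1-\alpha+\alpha y_v).\tag{1}$$

## 3 An Optimal Rounding Algorithm for Unweighted Graphs

Fix a feasible solution $y$. We will *pick* vertices one after another, obtaining a dominating set of size at most $(n+3y(V))/4$.

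At any moment, $R$ denotes the set of vertices not yet dominated, and $T(v)=N[v]\cap R$ is the *trace* of $v$. If $v\in R$ has degree $j$ in $G[R]$, its current *bonus* is

$$\beta(v)=\begin{cases}0&\text{if } j\le2,\\ y_v/4&\text{if } j=3,\\ (1+3y_v)/16&\text{if } j\ge4.\end{cases}$$

> **RESERVE-ALG.**
>
> 1. While $G[R]$ has vertices of degree at least 3, pick one of them with the largest bonus. Let $H$ be the graph $G[R]$ at the end of this step. From now on, call the vertices of $H$ *inner* and the unpicked vertices outside $H$ *outer*.
> 2. For each component $C$ of $H$ that is a 5-cycle or a 6-cycle with $y(C)\ge1$, pick two vertices of $C$ that dominate $C$.
> 3. While some outer vertex $v$ has $|T(v)|\ge4$, or has $|T(v)|=3$ and $y_v\ge1/5$, pick it.
> 4. Dominate the remaining vertices as in Lemma 2.

The graph $H$ has maximum degree at most 2, so the trace of an inner vertex has at most three elements. In the statements of the next two lemmas, $R$ and the traces refer to the end of Step 3. Define

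$$s(v)=\begin{cases}0&\text{if }T(v)=\emptyset,\\ y_v/2&\text{if }T(v)\ne\emptyset\text{ and }v\text{ is outer},\\ (3-|T(v)|)\,y_v/4&\text{if }T(v)\ne\emptyset\text{ and }v\text{ is inner}.\end{cases}$$

**Lemma 1.** *The set $D_0$ picked in Steps 1–3 satisfies*

$$|D_0|+\frac{|R|}2+s(V)\le\frac{n+3y(V)}4 .$$

*Proof.* Give each vertex $v$ a *coin* worth $1/4$ and a *reserve* of $3y_v/4$. Each pick costs 1.

Suppose that Step 1 picks $u$, which has degree $j$ in $G[R]$. We collect the reserve of $u$ and the coins of the $j+1$ newly dominated vertices. We have

$$\frac{j+1}4+\frac{3y_u}4\ \ge\ 1+j\beta(u).\tag{2}$$

For $j=3$ this is an equality. For $j\ge4$ the left side equals $1+4\beta(u)+(j-4)/4$, and $\beta(u)\le1/4$. No vertex of $R$ has a larger bonus than $u$. So we can pay for $u$ and add to the reserve of each newly dominated neighbor its bonus, as computed just before the pick.

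Consider an outer vertex $v$ that later has a trace of size $i$. Just before it was dominated, its degree in $G[R]$ was at least $i+1$. Its reserve is therefore at least

$$\tfrac34y_v\ \ \text{if } i=1,\qquad y_v\ \ \text{if } i=2,\qquad \tfrac1{16}(1+15y_v)\ \ \text{if } i\ge3.\tag{3}$$

For $i=2$ we used $(1+15y_v)/16\ge y_v$.

In Step 2, the coins and reserves of $C$ are worth at least $5/4+3/4=2$, which pays for both picks. The vertices of $C$ have empty traces afterwards, since $C$ is a component of $H$.

In Step 3, we pay for $v$ with its reserve and the coins of $T(v)$. Four coins suffice. If there are only three, then $y_v\ge1/5$ and the reserve is at least $1/4$ by (3).

After Step 3, every vertex of $R$ has its coin, and every vertex with a nonempty trace has its reserve. An outer vertex with a trace of size $i\ge1$ now has $i\le3$, and $y_v<1/5$ if $i=3$. By (3), its reserve is at least $(i+2)y_v/4$.

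Thus every vertex $v$ can pay $y_v/4$ to each member of $T(v)$ and still keep $s(v)$. Each $a\in R$ receives $y(N[a])/4\ge1/4$, so with its coin it holds at least $1/2$. The unspent money is therefore at least $|R|/2+s(V)$. ∎

**Lemma 2.** *A set of at most $|R|/2+s(V)$ vertices that dominates $R$ can be found in polynomial time.*

*Proof.* Define a graph $F$ on $R$. Two vertices are adjacent in $F$ if they are adjacent in $H$ or have a common neighbor in $V(H)\setminus R$. Since $H$ has maximum degree at most 2, the following hold.

- The components of $F$ are paths (possibly single vertices) and cycles.
- The two ends of an edge of $F$ can be dominated by one vertex of $G$.
- A nonempty trace of an inner vertex consists of one, two or three consecutive vertices of a component of $F$.

In each component $K$ of odd order we designate *ports*. If $K$ is a single vertex or a triangle, all its vertices are ports. If $K$ is a longer path, the ports are its two ends. If $K$ is a longer cycle, they are any two vertices that are nonadjacent in $F$. After deleting any one port, the rest of $K$ has a perfect matching, so it can be dominated with $(|K|-1)/2$ picks.

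Call $K$ *easy* if it has even order, or if some vertex of $G$ dominates three consecutive vertices of $K$ that include a port. In the second case the rest of $K$ has a perfect matching. So an easy component needs at most $|K|/2$ picks. Call the other components *hard*.

As long as some vertex dominates a port in each of two unpaired hard components $K$ and $K'$, pair them. Using that vertex, we dominate $K\cup K'$ with $(|K|+|K'|)/2$ picks. Finally, we dominate each unpaired hard component with $(|K|+1)/2$ picks.

Let $A(K)$ be the set of vertices that dominate a port of $K$. For the unpaired hard components these sets are pairwise disjoint. It therefore suffices to show that $s(A(K))\ge1/2$ for every hard $K$.

Let $p(v)$ be the number of ports of $K$ in $N[v]$. By feasibility, $\sum_v p(v)y_v$ is at least the number of ports. Since $K$ is hard, every inner vertex $v\in A(K)$ has $|T(v)|\le2$, and hence $s(v)\ge y_v/4$.

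*One port.* Here $K$ is a single vertex, so inner vertices of $A(K)$ have traces of size one. Thus $s(v)=y_v/2$ throughout $A(K)$, and $s(A(K))\ge1/2$.

*Two ports.* The ports are nonadjacent in $F$, so inner vertices of $A(K)$ have $p(v)=1$. Outer vertices have $p(v)\le2$. Thus $s(v)\ge p(v)y_v/4$ throughout $A(K)$, and $s(A(K))\ge1/2$.

*Three ports.* The triangle $K$ lies on a cycle $C$ of $H$ of length at most 6. This cycle is a component of $H$, so it contains all inner vertices of $A(K)$. If its length were 3 or 4, one vertex would dominate $K$ and $K$ would be easy. So its length is 5 or 6, and $y(C)<1$ because Step 2 did not dominate it.

As $K$ is hard, $p(v)\le2$ for every $v$. Within $A(K)$, we thus have $s(v)\ge p(v)y_v/4$ for outer vertices and $s(v)\ge(p(v)-1)y_v/4$ for inner vertices. Hence $s(A(K))\ge(3-y(C))/4>1/2$. ∎

The two lemmas give (1) with unit weights and $\alpha=3/4$. On the 4-cycle the optimum is 2 and the LP value is $8/3$, as noted in [7]. This proves our first result.

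**Theorem 1.** *On an unweighted graph, RESERVE-ALG rounds any feasible LP solution, in polynomial time, to a spanning star forest of at least $3/4$ of its value. Hence $4\gamma\le n+3\gamma_f$ for every graph, and the integrality gap on unweighted graphs is exactly $3/4$.*

### 3.1 The Extremal Graph

To settle the case of equality we use one known result.

**Theorem 2 ([14]).** *Every $n$-vertex graph of minimum degree at least 3 has $\gamma\le3n/8$.*

**Theorem 3.** *A connected graph with $n\ge2$ satisfies $4\gamma=n+3\gamma_f$ if and only if it is the 4-cycle.*

*Proof.* The 4-cycle has $\gamma=2$ and $\gamma_f=4/3$. Conversely, suppose that equality holds. Let $y$ be feasible with $y(V)=\gamma_f$, and let $\Delta$ be the maximum degree. Summing the constraints gives $\gamma_f\ge n/(\Delta+1)$.

If $\Delta\le2$, then $\lceil n/3\rceil=\gamma=(n+3\gamma_f)/4\ge n/2$. So $n\in\{2,4\}$ and $\gamma_f=n/3$. The paths on two and four vertices have $\gamma_f=n/2$, which leaves only the 4-cycle.

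Now assume $\Delta\ge3$. Evaluate all bonuses at $R=V$, and put

$$\sigma(u)=\frac{\deg u+1}4+\frac{3y_u}4-1-\sum_{v\in N(u)}\beta(v).$$

The proof of Lemma 1 uses the selection rule of Step 1 only to ensure that the bonuses can be paid. We may therefore start with any vertex $u$, and the same accounting gives $\gamma\le(n+3\gamma_f)/4-\sigma(u)$. So $\sigma(u)\le0$ for all $u$. Let $\beta^*$ be the largest bonus.

*Case $\beta^*>0$.* If $\beta(u)=\beta^*$, then $\deg u\ge3$. Since $\sigma(u)\le0$, inequality (2) is tight at $u$ and all neighbors of $u$ have bonus $\beta^*$. By connectivity, this holds at every vertex.

If some degree were at least 5, tightness of (2) would force $\beta^*=1/4$. Then $y$ would be identically 1, contradicting $\gamma_f\le\gamma<n$. So all degrees are 3 or 4. Hence $\gamma_f\ge n/5$ and $\gamma\ge2n/5$, contradicting Theorem 2.

*Case $\beta^*=0$.* Then $\Delta=3$ and $y$ vanishes on the vertices of degree 3. On a vertex $v$ of degree 2, the inequality $\sigma(v)\le0$ gives $y_v\le1/3$.

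Suppose that $x$ has degree 1, and let $u$ be its neighbor. If we start with $u$, the reserve of $x$ is never used. The total saving is then at least

$$\sigma(u)+\tfrac34y_x=\tfrac14(\deg u-3)+\tfrac34(y_u+y_x)>0,$$

which is impossible. So all degrees are 2 or 3, and $y\le1/3$ everywhere. A vertex of degree 3 has a neighbor $v$ with $y_v>0$. This neighbor has degree 2, so $y(N[v])\le2/3$, a contradiction. ∎

## 4 An Approximation Algorithm for Node-Weighted Graphs

Fix a feasible solution $y$. We first show how to dominate a set $U\subseteq V$ whose vertices all have degree at least 2 in $G$. Smaller degrees are handled at the end of the section. Throughout, $\theta=0.73$.

> **CLOCK-ALG.**
>
> 1. Give each vertex $v$ an independent time $\tau_v$. With probability $1-e^{-y_v}$, set $\tau_v=0$ and put $v$ in $D$. Otherwise choose $\tau_v$ uniformly from $(0,1]$.
> 2. For each $u\in U$, if the smallest time in $N[u]$ lies in $(0,1-\theta]$, put the vertex with that time in $D$.
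> 3. Let $R$ be the set of $u\in U$ for which all times in $N[u]$ exceed $1-\theta$. Put the isolated vertices of $G[R]$ in $D$. Split the rest of $R$ into a maximal independent set and its complement, and add one of the two to $D$ by a fair coin.

Either set in Step 3 dominates the nonisolated vertices of $G[R]$. So $D$ dominates $U$. We will show that

$$\Pr[v\notin D]\ge0.7\,(1-y_v)\qquad\text{for every }v\in V.\tag{4}$$

Fix $v$, and put

$$h=e^{-(1-y_v)}\in[1/e,1],\qquad \Lambda=\Pr[v\notin D\mid\tau_v>0],\qquad \psi(h)=0.7\,e\,h\ln(1/h).$$

Since $\Pr[\tau_v>0]=1/(eh)$, inequality (4) says that $\Lambda\ge\psi(h)$. If $v\notin U$, then $v\notin D$ whenever $\tau_v>1-\theta$, so $\Lambda\ge\theta>0.7\ge\psi(h)$.

From now on let $v\in U$ have degree $d\ge2$, and put $g=h^{1/d}$. For $z\in[\theta,1]$ and $0\le m\le hz^2$, define

$$Q_z(m)=(1-m)^d-(gz-m)^d.$$

Because $m\le gz\le1$, this function of $m$ is nonnegative, nonincreasing and convex.

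**Lemma 3.** *There is a $\lambda\in[0,1]$ such that, with $\delta(z)=(1-\lambda)hz^2\frac{1-z}{1-\theta}$,*

$$\Lambda\ \ge\ \theta-h\theta^{d+1}+\frac{\lambda h^2\theta^{d+2}}2+\int_\theta^1Q_z\big(hz^2-\delta(z)\big)\,dz.\tag{5}$$

*Proof.* For $z\in[\theta,1)$, call a vertex $x\ne v$ *early* if $\tau_x<1-z$. It fails to be early with probability $e^{-y_x}z$. For $u\in N(v)\cap U$, the probability that $N[u]\setminus\{v\}$ has no early vertex is

$$m_u(z)=h_uz^{\deg u},\qquad\text{where } h_u=e^{-y(N[u]\setminus\{v\})}\le h.$$

For $u\in N(v)\setminus U$, put $m_u(z)=0$. Define $\lambda$ by $\max_{u\in N(v)}m_u(\theta)=\lambda h\theta^2$.

Vertices of $U$ have degree at least 2, so each function $m_u(z)/(hz^2)$ is convex. It is at most $\lambda$ at $z=\theta$ and at most 1 at $z=1$. Bounding it by a chord gives

$$m_u(z)\le hz^2-\delta(z).\tag{6}$$

*The case $\tau_v>1-\theta$.* This has conditional probability $\theta$. Here $v$ can enter $D$ only if $v\in R$, which happens with probability at most $h\theta^d$.

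Suppose $\lambda>0$, and let $u$ attain the maximum that defines $\lambda$. Given $v\in R$, we have $u\in R$ as soon as all times in $N[u]\setminus N[v]$ exceed $1-\theta$. This has probability at least $m_u(\theta)/\theta=\lambda h\theta$, because the factor belonging to $u$ itself is omitted from the product. In that event $v$ enters $D$ with probability $1/2$. For every $\lambda$, this case therefore contributes at least

$$\theta\big(1-h\theta^d(1-\lambda h\theta/2)\big)$$

to $\Lambda$. These are the first three terms of (5).

*The case $\tau_v=1-z$ with $\theta\le z<1$.* Now $v\notin D$ provided that some neighbor of $v$ is early and that, for each $u\in N(v)\cap U$, either $u$ or a vertex of $N(u)\setminus\{v\}$ is early. This is a conjunction of monotone clauses in independent Boolean variables.

Replacing the occurrence of a variable in one clause by an independent copy cannot increase the probability of the conjunction. Indeed, fix all other variables. That clause and the conjunction of the other clauses are then increasing functions of one bit, so they are nonnegatively correlated. This is the simplest case of Harris's inequality [11].

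In the clause of each $u$, replace all variables other than that of $u$ in this way. The clauses of different neighbors become independent. With $z_u=e^{-y_u}z$, the probability is now

$$\prod_{u\in N(v)}\big(1-m_u(z)\big)-\prod_{u\in N(v)}\big(z_u-m_u(z)\big).\tag{7}$$

Since $\prod_ue^{-y_u}\le h$, we can choose $g_u\in[e^{-y_u},1]$ with $\prod_ug_u=h$. Put $m=hz^2-\delta(z)$. Each $g_u$ is at least $h$, so $m\le g_uz\le1$.

In (7), first raise each $z_u$ to $g_uz$. Then, using (6), raise each $m_u(z)$ to $m$. Neither change increases the expression, since the relevant partial derivatives are nonpositive. Finally, superadditivity of the geometric mean gives $\prod_u(g_uz-m)\le(gz-m)^d$. So (7) is at least $Q_z(m)$, and integrating over $z$ gives the last term of (5). ∎

**Lemma 4.** *For all integers $d\ge2$, all $h\in[1/e,1]$ and all $\lambda\in[0,1]$, the right side of (5) is at least $\psi(h)$.*

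*Proof.* First let $d\ge3$ and $h\ge0.65$. The right side of (5) is at least $\theta-h\theta^4$. At $h=0.65$ this exceeds $0.545$, while $\psi(0.65)<0.533$. Beyond that point $\psi'<-1$, so the claim holds. For $d\ge3$ we may thus assume $h\le0.65$.

We will bound the right side of (5) from below by the functions $f$ in Table 1. We use the constants

$$J_2=\int_\theta^1\frac{z^2(1-z)}{1-\theta}\,dz=0.091320\ldots,\qquad J_3=\int_\theta^1\frac{z^3(1-z)}{1-\theta}\,dz=0.075799\ldots,$$

and the mean $\kappa=0.7543$ of $z^2$ on $[\theta,1]$.

*Degree 2.* Here $Q_z(m)=1-hz^2-2m(1-gz)$. The right side of (5) equals

$$1-h+\frac{1-\theta^4}2h^{3/2}+\lambda\frac{\theta^4}2h^2+2(1-\lambda)h(J_2-gJ_3).$$

This is affine in $\lambda$, so it suffices to consider $\lambda=1$ and $\lambda=0$. These give the first two rows.

*Eliminating $\lambda$ for $d\ge3$.* We claim that the right side of (5) is at least

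$$\theta-h\theta^{d+1}+b_dh+\int_\theta^1Q_z(hz^2)\,dz,\tag{8}$$

where $b_3=0.038$, $b_4=0.018$, and $b_d=0$ for $d\ge5$. For $d\ge5$ this holds because $Q_z$ is nonincreasing.

For $d\in\{3,4\}$, put $A=1-hz^2$ and $B=gz-hz^2$. Then

$$-Q_z'(hz^2)=d\,(A^{d-1}-B^{d-1})\ge d\,(A-B)(A+B)A^{d-3}.$$

We have $A-B=1-gz$ and $A\ge0.35$. Since $4h\theta>1$, the sum $A+B$ decreases in $z$. So $A+B\ge1+h^{1/3}-2h\ge0.566$ for $1/e\le h\le0.65$. Also $g\le0.9$, so $J_2-gJ_3\ge0.023$. By convexity of $Q_z$,

$$\int_\theta^1\Big(Q_z\big(hz^2-\delta(z)\big)-Q_z(hz^2)\Big)dz\ \ge\ (1-\lambda)\,h\,d\cdot0.023\cdot0.566\cdot0.35^{d-3}\ \ge\ (1-\lambda)b_dh.$$

The third term of (5) is at least $\lambda h\theta^{d+2}/(2e)\ge\lambda b_dh$. This proves (8).

*Degree 3.* The third row follows from (8) by integrating

$$Q_z(hz^2)=1-3hz^2-hz^3+3(h^2+h^{5/3})z^4-3h^{7/3}z^5.$$

*Degrees 4 to 7.* The quantity $B=gz-g^dz^2$ decreases in $g$, since $dg^{d-1}z\ge4h\theta>1$. At $h=1/e$ it increases in $z$, since $e^{-1/d}>2/e$. Hence

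$$B^d\le c_d:=(e^{-1/d}-e^{-1})^d,$$

where $c_4<0.0286$, $c_5<0.0187$ and $c_6,c_7<0.0121$. By Jensen's inequality, the integral in (8) is at least $0.27\big((1-\kappa h)^d-c_d\big)$. This gives the next three rows.

*Degree at least 8.* Dropping the integral in (8) gives the last row.

| Case | $f(h)$ | $h_0$ | $f(h_0)$ | $\psi(h_0)$ | $f'(h_0)$ | $\psi'(h_0)$ |
|---|---|---|---|---|---|---|
| $d=2,\ \lambda=1$ | $1-h+0.358h^{3/2}+0.1419h^2$ | 0.48 | 0.6717 | 0.6704 | −0.492 | −0.506 |
| $d=2,\ \lambda=0$ | $1-0.8174h+0.2064h^{3/2}$ | 0.50 | 0.6643 | 0.6595 | −0.598 | −0.584 |
| $d=3$ | $1-1.036h+0.4756(h^2+h^{5/3})-0.4244h^{7/3}$ | 0.47 | 0.6804 | 0.6752 | −0.472 | −0.466 |
| $d=4$ | $0.7222-0.1894h+0.27(1-\kappa h)^4$ | 0.46 | 0.6842 | 0.6797 | −0.416 | −0.425 |
| $d=5$ | $0.7249-0.1514h+0.27(1-\kappa h)^5$ | 0.44 | 0.6942 | 0.6874 | −0.354 | −0.341 |
| $d=6,7$ | $0.7267-0.1105h+0.27(1-\kappa h)^7$ | 0.42 | 0.6990 | 0.6933 | −0.255 | −0.252 |
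| $d\ge8$ | $0.73-0.0589h$ | 0.38 | 0.7076 | 0.6996 | −0.059 | −0.062 |

**Table 1.** The coefficients of $f$ are rounded so that it remains a lower bound. The last four columns are rounded to the digits shown.

One point per row is enough to compare $f$ with $\psi$. Every $f$ is convex on $(0,1]$. This is immediate except in the third row, where $f''\ge0.95+0.52-1.33>0$. Therefore $(f-\psi)''\ge0.7e/h>1.9$. At the listed point $h_0$, we have $f-\psi\ge0.001$ and $|f'-\psi'|\le0.02$. By Taylor's theorem,

$$f(h)-\psi(h)\ \ge\ 0.001-\frac{0.02^2}{2\cdot1.9}\ >\ 0$$

throughout $(0,1]$. ∎

Lemmas 3 and 4 prove (4). It remains to deal with vertices of small degree, which we do by the local-ratio technique [2].

**Theorem 4.** *There is a randomized polynomial time algorithm that, given a graph with nonnegative node weights and a feasible LP solution, outputs a spanning star forest whose expected weight is at least 0.7 times the value of that solution. In particular, the node-weighted problem has a randomized 0.7-approximation algorithm, and its integrality gap lies in $[0.7,\,3/4]$.*

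*Proof.* We show by induction on $|U|$ that, for every $U\subseteq V$ and all weights $w\ge0$, we can sample a set $D$ dominating $U$ with

$$\mathbb E[w(D)]\le\sum_{v\in V}w_v(0.3+0.7y_v).\tag{9}$$

If all vertices of $U$ have degree at least 2, then (4) shows that CLOCK-ALG does this.

Otherwise, let $p\in U$ have degree at most 1. Let $q$ be a lightest vertex of $N[p]$, and put $\varepsilon=w_q$. Obtain $w'$ by subtracting $\varepsilon$ from the weights in $N[p]$. Apply the induction hypothesis to $U\setminus N[q]$ and $w'$, obtaining a set $D'$.

Add $q$ to $D'$. If $p$ has a neighbor and the set now contains both $p$ and that neighbor, remove $p$. The resulting set $D$ dominates $U$ and contains exactly one vertex of $N[p]$. Since $w'_q=0$, we have $w(D)\le w'(D')+\varepsilon$. Passing from $w'$ to $w$ increases the right side of (9) by at least $\varepsilon\,(0.3+0.7\,y(N[p]))\ge\varepsilon$. This proves (9), with at most $n$ reductions.

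Taking $U=V$ gives (1) in expectation with $\alpha=0.7$. The upper bound on the gap again comes from the 4-cycle. ∎

We end with two remarks.

- The proof of Theorem 1 lets one vertex pay for another at par, so it does not extend to node weights. We do not know whether the node-weighted gap is also $3/4$.
- Theorem 3 does not show that other connected unweighted graphs have ratios bounded away from $3/4$. The infimum of these ratios is at most $9/11$: adding a vertex adjacent to three vertices of the 4-cycle gives $n=5$, $\gamma=2$ and $\gamma_f\le4/3$.
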